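# How Narrow Is NAROW? Exact Eigenvalue and Mistake Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

NAROW is a second order online classifier designed to keep its learning rates from collapsing. We study its worst case on instances in the unit ball of $\mathbb R^d$, with parameter $b>1$. For $d\ge2$, the supremum of the largest eigenvalue of its matrix is exactly $b\Lambda$, where $\Lambda>1$ solves $\Lambda-1-\ln\Lambda=(d-1)(\ln b-1+1/b)$. For fixed $d\ge3$ and $b$, its worst-case number of mistakes on data separable with margin $\gamma\to0$ is asymptotic to $\frac{(2b+1)^2}{8b}\Lambda/\gamma^2$. For $b\ge2$ there is a critical margin $\sqrt{1-1/b-1/b^2}$. Above it NAROW has a dimension-free mistake bound, and below it the worst case is linear in $d$. Finally, a small modification makes at most $2/\gamma^2$ mistakes. For $d\ge3$, $b\ge16$ and long sequences, its second order bound is optimal among deterministic algorithms, up to a constant factor.

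## 1 Introduction

On data in the unit ball that are separable with margin $\gamma$, the Perceptron makes at most $1/\gamma^2$ mistakes in any dimension [9]. The Second-Order Perceptron [3] and AROW [4] try to do better by maintaining a matrix whose inverse acts as a learning rate. That matrix grows at every update, so a bad ordering of the examples can leave the learner almost unable to move.

Orabona and Crammer [10] introduced NAROW as a remedy. It enlarges the matrix only when the current instance has high leverage, and only by enough to bring the leverage down to $1/b$. They proved a mistake bound involving the determinant of the final matrix, and suggested that bounded eigenvalues explain the behavior of NAROW on adversarial orderings. Their framework was developed further in [11]. We know of no lower bound for NAROW, either on its eigenvalues or on its mistakes.

The closest work on the matrix comes from computational geometry. The same recursion is the greedy streaming algorithm of Makarychev, Manoj and Ovsiankin [7], which encloses a symmetric polytope in an ellipsoid. Their analysis uses a trace minus a log-determinant, and in our notation it bounds the eigenvalues by $O(bd\ln(1+b))$. We use their potential. Their later lower bound [8] concerns general, non-symmetric polytopes. Neither paper involves labels, which restrict the matrix updates that an adversary can trigger.

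In this paper we first find the exact supremum of the eigenvalues. We then show that, for $d\ge3$, the extremal matrices can be approached on separable data while every round is a mistake. This gives the exact leading constant of the worst-case mistake bound as $\gamma\to0$, for both aggressive and conservative updates. The factor of order $d\ln b$ that separates NAROW from the Perceptron is therefore a property of the algorithm, and no better analysis can remove it.

For $b\ge2$ we also locate the margin below which NAROW can make infinitely many mistakes in a Hilbert space. This margin tends to one as $b$ grows. For $b\ge3$ there is a sequence on which the Perceptron makes one mistake and NAROW errs on a positive fraction of the rounds.

Finally, we ask what another algorithm can gain. Adding the score of the Perceptron to that of conservative NAROW removes the dimension from the margin bound. When competitors are measured by the size of their predictions, however, every deterministic algorithm must pay the factor $d\ln b$, for $d\ge3$ and $b\ge16$.

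## 2 Online Classification with NAROW

At round $t$ the learner receives $x_t$ with $\|x_t\|\le1$, predicts a label, and observes $y_t\in\{-1,+1\}$. We write $z_t=y_tx_t$ and call $z_t$ the example. The hinge loss of a competitor $u$ is $\ell_t(u)=\max(0,1-u^\top z_t)$. A sequence has *margin* $\gamma>0$ if some unit vector $u$ satisfies $u^\top z_t\ge\gamma$ for all $t$.

NAROW [10, Section 5] starts from $A_0=I$. With $\chi_t=x_t^\top A_{t-1}^{-1}x_t$, it adds $(b-1/\chi_t)x_tx_t^\top$ to the matrix when $\chi_t>1/b$. For $b\le1$ this never happens, so we assume $b>1$. Figure 1 states the algorithm in terms of $S=A/b$.

> **Initialize:** $\theta=0$, $S=I/b$. For each round:
>
> 1. Receive $x$. Set $\kappa=\max(1,x^\top S^{-1}x)$, $c=1-1/\kappa$ and $S'=S+cxx^\top$.
> 2. Predict the sign of $\theta^\top S'^{-1}x$.
> 3. Receive $y$. Set $z=yx$ and $\mu=\theta^\top S'^{-1}z$.
> 4. If $\mu<b$, replace $(\theta,S)$ by $(\theta+z,S')$.
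>
> Figure 1: NAROW. The condition $\mu<b$ says that the hinge loss of the learner is positive.

An update round is a *mistake* if $\mu\le0$, and a *margin error* otherwise. We denote their numbers by $M$ and $U$, and set $N=M+U$. Counting ties as mistakes is harmless. For a fixed value of $\operatorname{sign}(0)$, the adversary can present $z$ either as $(z,+1)$ or as $(-z,-1)$.

The *conservative* version updates only on mistakes. We write $M(d,b,\gamma)$ and $M^{\rm c}(d,b,\gamma)$ for the largest numbers of mistakes of the two versions on sequences of margin $\gamma$ in $\mathbb R^d$.

As in the bounds of [10], the new matrix is kept only on update rounds. Every round of our constructions is an update round, so our lower bounds do not depend on this convention.

## 3 General Analysis

We start with the effect of one update. Let $w=S^{-1}\theta$ and $\Phi=\theta^\top S^{-1}\theta$, and let primes denote values after the update. Proofs are deferred to the Appendix.

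**Lemma 1.** *An update with example $z$ satisfies $\det S'=\kappa\det S$ and $S'^{-1}z=S^{-1}z/\kappa$. Moreover,*
$$w'=w+(1-c\,w^\top z)\,S'^{-1}z, \tag{1}$$
$$\Phi'=\Phi+\min(1,z^\top S^{-1}z)+2\mu-(\kappa-1)\mu^2. \tag{2}$$

Let $\psi(s)=s-1-\ln s$, and define $\Lambda=\Lambda(d,b)\ge1$ by
$$\psi(\Lambda)=(d-1)\,\psi(1/b).$$
Since $0\le\ln\Lambda\le\Lambda/2$, the number $\Lambda$ lies between $1+(d-1)\psi(1/b)$ and twice that value. In particular, $\Lambda=\Theta(d\ln b)$ for $d,b\ge2$.

**Theorem 1.** *Let $d\ge2$ and $b>1$. For both versions of NAROW, the supremum of $\lambda_{\max}(S)$ over all finite sequences equals $\Lambda$. Equivalently, the supremum of $\lambda_{\max}(A)$ is $b\Lambda$.*

The fixed matrix $A=bI$ already gives every instance leverage at most $1/b$. NAROW can overshoot it by the factor $\Lambda$. Each of the other $d-1$ directions starts with potential $\psi(1/b)$, and the adversary can move almost all of it into a single direction.

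**Corollary 1.** *For any sequence and any $u$, let $L$ be the sum of $\ell_t(u)$ over the update rounds, and let $B=\max_t|u^\top x_t|$. Both versions satisfy*
$$N\le L+\sqrt{(u^\top Su)(N+2bU)},$$
*where the final matrix obeys*
$$u^\top Su\le\min\Big\{\Lambda\|u\|^2,\ \frac{\|u\|^2}{b}+B^2d\,(2\ln b+1)\Big\}. \tag{3}$$
*In particular,*
$$M(d,b,\gamma)\le\frac{(2b+1)^2}{8b}\,\frac{\Lambda}{\gamma^2},\qquad M^{\rm c}(d,b,\gamma)\le\frac{\Lambda}{\gamma^2}. \tag{4}$$

The first inequality is the argument of [10].¹ Theorem 1 replaces the data-dependent factor $1/b+\ln\det A$ in their bound by $\Lambda$.

## 4 Matching Lower Bounds

### 4.1 Small margins

Neither constant in (4) can be improved.

**Theorem 2.** *For every $d\ge3$ and $b>1$,*
$$\lim_{\gamma\to0}\gamma^2M(d,b,\gamma)=\frac{(2b+1)^2}{8b}\,\Lambda,\qquad \lim_{\gamma\to0}\gamma^2M^{\rm c}(d,b,\gamma)=\Lambda .$$

For $d=1000$ and $b=10$, the two limits are about $7{,}770$ and $1{,}410$. The constant in the Perceptron bound is $1$.

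The difficulty is that the examples that inflate the matrix along the separator have large margins. The learner would normally classify them correctly and might ignore them. Between them we insert short examples close to the decision boundary. These leave the matrix unchanged and rotate $\theta$ until the next inflating example is misclassified.

The next result gives the right order in all three parameters at once, with no limit taken.

**Theorem 3.** *For $d\ge2$, $b\ge32$ and $0<\gamma\le1/3$,*
$$M(d,b,\gamma)\ge\frac{b\,(d-1)\log_2(b/4)}{96\,\gamma^2}.$$
*Hence $M(d,b,\gamma)=\Theta(bd\ln b/\gamma^2)$ in this range, with absolute constants.*

### 4.2 Large dimension

We now fix the margin and let the dimension grow, which is the relevant regime when kernels are used.

**Theorem 4.** *Let $b\ge2$ and $\gamma_b=\sqrt{1-1/b-1/b^2}$.*

*(a) If $\gamma_b<\gamma\le1$, the number of updates of NAROW on sequences of margin $\gamma$ is bounded by a function of $b$ and $\gamma$ alone.*

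*(b) If $0<\gamma<\gamma_b$, then $M(d,b,\gamma)=\Theta(d)$ as $d\to\infty$, with constants depending on $b$ and $\gamma$. In an infinite-dimensional Hilbert space there is a sequence of margin $\gamma$ on which NAROW errs on a positive fraction of the rounds.*

**Corollary 2.** *For every $b\ge3$ there is a separable sequence in a Hilbert space on which the Perceptron and conservative NAROW each make one mistake, while NAROW errs on a positive fraction of the rounds.*

In [10], the bounds for first order algorithms are offered as support for aggressive updates. Corollary 2 shows that in NAROW these updates can turn one mistake into infinitely many.

## 5 An Algorithm with a Narrow Spectrum

Consider the algorithm that computes $S'$ as in Figure 1, predicts with the sign of
$$\theta^\top(S'^{-1}+I)\,x, \tag{5}$$
and updates $(\theta,S)$ only on its own mistakes. Its effective matrix is $2(S^{-1}+I)^{-1}$, whose eigenvalues are below $2$ in every dimension. The idea of adding predictions to combine guarantees is taken from Cutkosky [5].

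**Theorem 5.** *For any sequence and any $u$, with $L$ and $B$ as in Corollary 1, the rule (5) satisfies*
$$M\le L+\sqrt{2M\,\min\Big\{\|u\|^2,\ \frac{\|u\|^2}{b}+B^2d\,(2\ln b+1)\Big\}} .$$
*In particular, $M\le2/\gamma^2$ on sequences of margin $\gamma$.*

Thus the factor $\Lambda$ in the first term of (3) can be replaced by $2$. The factor $d\ln b$ in the second term cannot be removed.

**Theorem 6.** *Let $d\ge3$, $b\ge16$ and $n=\lfloor(d-1)/2\rfloor\lfloor\log_{16}b\rfloor$, and let $T$ be a multiple of $n$. For every deterministic learner there are $T$ examples in the unit ball of $\mathbb R^d$, and a vector $u$ with $\|u\|^2\le bd$ and $B\le1$, such that*
$$M\ge\sum_{t=1}^T\ell_t(u)+\tfrac13\sqrt{nT}.$$

For these competitors, Theorem 5 bounds the excess number of mistakes by $2\sqrt{dT(\ln b+1)}$, so the two results match up to a constant factor. The proof combines the block construction of [2] with the orthogonal moves of [1]. It is a quantitative counterpart, for mistakes, of the impossibility of fully scale-invariant regret bounds shown in [6].

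## 6 Conclusion

The eigenvalues of NAROW are bounded in each dimension, but their supremum grows linearly with the dimension. Its worst-case number of mistakes pays this factor in full. A one-line change to the conservative version removes the factor from the margin bound and keeps the second order guarantee.

We have not determined the constants of Theorem 2 for $d=2$, or the behavior at $\gamma=\gamma_b$. The critical margins for $1<b<2$ and for the conservative version also remain open.

## A Appendix

*Proof of Lemma 1.* We have $1+c\,z^\top S^{-1}z=\kappa$, whether $\kappa=1$ or $\kappa>1$. The determinant lemma gives $\det S'=\kappa\det S$, and the Sherman–Morrison formula gives
$$S'^{-1}=S^{-1}-\frac c\kappa\,S^{-1}zz^\top S^{-1}. \tag{6}$$
Hence $S'^{-1}z=S^{-1}z/\kappa$, $w^\top z=\kappa\mu$ and $z^\top S'^{-1}z=\min(1,z^\top S^{-1}z)$. Equation (1) follows from $S'w=\theta+c(w^\top z)z$. By (6), $\theta^\top S'^{-1}\theta=\Phi-(\kappa-1)\mu^2$. Expanding $(\theta+z)^\top S'^{-1}(\theta+z)$ gives (2). ∎

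The constructions for Theorems 1–3 use the following *pair move*.

**Lemma 2.** *Let $S$ be diagonal, with $S_{11}=\sigma$ and $S_{jj}=\lambda$ for some $j\ge2$. Let $\alpha,\beta,h>0$ satisfy $\alpha^2+\beta^2=1$ and $h+1/k\le1$, where $k=\alpha^2/\sigma+\beta^2/\lambda$. There are examples $z_\pm=\rho_\pm(\alpha e_1\pm\beta e_j)$, with $\sqrt{h/2}\le\rho_\pm\le1$, whose successive updates add $h\alpha^2e_1e_1^\top+h\beta^2e_je_j^\top$ to $S$. Neither example is parallel to $Se_1$, for the matrix $S$ current when it is presented.*

*Proof.* For a unit vector $v$, the example $\rho v$ with $\rho^2=h/2+1/(v^\top S^{-1}v)$ has $c\rho^2=h/2$. It therefore adds $(h/2)vv^\top$ to $S$.

Apply this to $v_+=\alpha e_1+\beta e_j$ and then to $v_-=\alpha e_1-\beta e_j$. The off-diagonal terms cancel. We have $\rho_+^2=h/2+1/k\le1$. The intermediate matrix satisfies $S_+\preceq(1+hk/2)S$, so $\rho_-^2\le h+1/k\le1$.

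Finally, $Se_1=\sigma e_1$ is not parallel to $v_+$. Coordinates $1$ and $j$ of $S_+e_1$ are both positive, so it is not parallel to $v_-$. ∎

*Proof of Theorem 1.* Let $\Psi(S)=\operatorname{tr}S-\ln\det S-d=\sum_i\psi(\lambda_i(S))$.

**Upper bound.** Join consecutive matrices by the segments $S+szz^\top$, $0\le s\le c$. On a nontrivial segment $\kappa=z^\top S^{-1}z$, and
$$\frac{d}{ds}\Psi(S+szz^\top)=\|z\|^2-\frac{\kappa}{1+s\kappa}\le1-\frac{\kappa}{1+c\kappa}=0 .$$
So $\Psi$ never increases along this continuous path. Suppose that $\lambda_{\max}$ eventually exceeds $1$. At the first point where it equals $1$, the other eigenvalues lie in $[1/b,1]$, so $\Psi\le(d-1)\psi(1/b)$. From then on $\psi(\lambda_{\max})\le\Psi\le\psi(\Lambda)$, which gives $\lambda_{\max}\le\Lambda$.

**Lower bound.** The matrix update does not depend on the label, and the label can always be chosen to cause a mistake. So any sequence of pair moves can be carried out. Write $S=\operatorname{diag}(\sigma,\lambda_2,\dots,\lambda_d)$ and fix a small $\eta>0$.

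First make a move with $j=2$, $\beta^2=\eta$ and $h=1-1/b$, which is allowed because $k=b$. Now $\sigma>1-\eta$, every $\lambda_j<1$, and $\Psi=(d-1)\psi(1/b)+o(1)$ as $\eta\to0$.

While some $\lambda_j<1-\eta$, make a move on that coordinate with $h=\eta$ and $k=1/(1-\eta)$. Suitable $\alpha,\beta>0$ exist because $1/\sigma<k<1/\lambda_j$. The move keeps $\lambda_j<1$, adds $\eta$ to the trace, and changes $\Psi$ by
$$\eta-\ln\Big(1+\frac{\eta\alpha^2}{\sigma}\Big)-\ln\Big(1+\frac{\eta\beta^2}{\lambda_j}\Big)\ge\eta-\eta k=-\frac{\eta^2}{1-\eta}.$$
The trace never exceeds $d\Lambda$, so there are at most $d\Lambda/\eta$ moves, and $\Psi$ loses $o(1)$ in total. At the end every $\lambda_j\in[1-\eta,1)$. Hence $\psi(\sigma)=(d-1)\psi(1/b)+o(1)$. Since $\sigma>1-\eta$, this implies $\sigma\to\Lambda$. ∎

*Proof of Corollary 1.* By (2), $\Phi\le N+2bU$. Also, $N-L\le u^\top\theta\le\sqrt{(u^\top Su)\Phi}$. This proves the first inequality.

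The first bound in (3) is the upper bound of Theorem 1, whose proof also covers $d=1$. For the second, $c\le\ln\kappa$ gives
$$u^\top Su\le\|u\|^2/b+B^2\ln\det(bS).$$
Since $\ln s\le\psi(s)+1$ and $\Psi(S)\le d\,\psi(1/b)$, we have $\ln\det S\le d(\ln b+1)$. This proves (3).

On a sequence of margin $\gamma$, the unit separator gives $\gamma^2N^2\le\Lambda(N+2bU)$. If $U=0$, this is the conservative bound. In general, substituting $U=N-M$ yields
$$2bM\le(2b+1)N-\frac{\gamma^2N^2}{\Lambda}\le\frac{(2b+1)^2\Lambda}{4\gamma^2}.\qquad∎$$

For Theorem 2, fix $u=e_1$ and write $\langle x,x'\rangle=x^\top S^{-1}x'$, $|x|=\sqrt{\langle x,x\rangle}$ and $\sigma=u^\top Su$. In this inner product, the Euclidean hyperplane $u^\perp$ is the orthogonal complement of $Su$. Let $x^\circ=x-(u^\top x)Su/\sigma$ be the projection onto it. Then
$$\langle\theta,z\rangle=\frac{(u^\top\theta)(u^\top z)}{\sigma}+\langle\theta^\circ,z^\circ\rangle. \tag{7}$$

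**Lemma 3.** *Let $d\ge3$, $\theta^\circ\ne0$, $z^\circ\ne0$ and $H>0$. There is a finite sequence of examples $v\in u^\perp$, each with $\|v\|<1$, $|v|<1$ and $\mu<0$, after which $\langle\theta,z\rangle<0$ and $|\theta^\circ|>H$.*

*Proof.* Such examples change neither $S$ nor $u^\top\theta$. Take an oriented plane in $u^\perp$ that contains $\theta^\circ$ and $z^\circ$. Choose $0<\rho<\min(1,|\theta^\circ|)$ so small that $|v|=\rho$ implies $\|v\|<1$.

At each step, present the vector $v$ in this plane that has $|v|=\rho$ and $\langle\theta^\circ,v\rangle=-\rho^2/4$, and turns $\theta^\circ$ counterclockwise. Then $\mu=-\rho^2/4$, and $|\theta^\circ|^2$ grows by $\rho^2/2$.

The radial component of $v$ has length at most $\rho/4$, and its tangential component has length between $\rho/2$ and $\rho$. So step $i$ turns $\theta^\circ$ by an angle of order $i^{-1/2}$. These angles tend to zero and have infinite sum. Hence $\theta^\circ$ is within $60^\circ$ of $-z^\circ$ infinitely often, while $|\theta^\circ|\to\infty$. The claim follows from (7). ∎

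*Proof of Theorem 2.* The upper bounds are (4). The lower bounds use two phases.

**Phase 1: inflating the matrix.** Fix $\eta$ and take the finite list of examples from the proof of Theorem 1. Each has $u^\top z>0$ and, by Lemma 2, $z^\circ\ne0$ when its turn comes.

Begin with a nonzero $v_0\in u^\perp$ of norm less than $b^{-1/2}$. It is a mistake because $\theta=0$, and it leaves $S$ unchanged. Then apply Lemma 3 before each example of the list.

The hypothesis $\theta^\circ\ne0$ can be maintained. After a listed example, $S$ and $u^\top\theta$ do not depend on the inserted vectors, while $\|\theta\|$ can be made arbitrarily large by increasing $H$. After the list, use the insertions of Lemma 3 once more to obtain $|\theta^\circ|>2(b+1)$.

Now add $\gamma u$ to $v_0$ and to every inserted vector. The first round remains a mistake. The remaining requirements on the scores and on the inserted vectors are finitely many strict inequalities. So, for all small $\gamma$, the sequence has margin $\gamma$, the matrices are the same as before, and every round is a mistake.

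Both versions of NAROW end this phase with $S=\operatorname{diag}(\sigma,\lambda_2,\dots,\lambda_d)$, all $\lambda_j<1$, and $|\theta^\circ|>2(b+1)$. The value $a_0=u^\top\theta$ is positive and stays bounded as $\gamma\to0$.

**Phase 2: forcing mistakes.** Fix $\nu\in[1/2,b)$, with $\nu=1/2$ for the conservative version. Set
$$N_2=\Big\lfloor\frac{(\nu+1/2)\sigma-2\gamma a_0}{\gamma^2}\Big\rfloor,\qquad U_2=\Big\lceil\frac{\nu-1/2}{2\nu}\,N_2\Big\rceil .$$
Present $N_2$ examples $z=\gamma u+v$, with $v\in u^\perp$ and $|v|^2=1-\gamma^2/\sigma$. They satisfy $|z|=1$, so $S$ stays fixed. For small $\gamma$ we have $\|z\|^2\le\gamma^2+\max_j\lambda_j\le1$ and $|v|\ge1/2$.

We choose $v$ so that $\mu=\nu$ in the first $U_2$ rounds and $\mu=0$ in the others. To see that this is possible, suppose it has been done for $n<N_2$ rounds. By (2) and the identity $\Phi=(u^\top\theta)^2/\sigma+|\theta^\circ|^2$, the quantity $|\theta^\circ|^2$ has changed by
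$$n+2\nu\min(n,U_2)-n\,\frac{2\gamma a_0+n\gamma^2}{\sigma}\ \ge\ n+(\nu-\tfrac12)n-(\nu+\tfrac12)n=0 .$$
Thus $|\theta^\circ|>2(b+1)$ still holds. Since $\dim u^\perp\ge2$, the product $\langle\theta^\circ,v\rangle$ can take every value in $[-b-1,b+1]$. The first term of (7) lies in $[0,\nu+1/2]$, so both required values of $\mu$ are available.

This phase has $N_2-U_2$ mistakes, and $\gamma^2(N_2-U_2)\to\sigma(\nu+1/2)^2/(2\nu)$ as $\gamma\to0$. For the conservative version, $U_2=0$ and the limit is $\sigma$. For NAROW, let $\nu\to b$. Finally let $\eta\to0$, so that $\sigma\to\Lambda$. ∎

*Proof of Theorem 3.* The separator is again $e_1$.

**Phase 1.** For each $j\ge2$, make pair moves with $\beta^2=2\lambda_j$ and $h=1/2$, as long as $\lambda_j\le1/4$. They are allowed because $k\ge2$. Each move doubles $\lambda_j$, adds at least $1/4$ to $\sigma$, and adds at most $2$ to the coordinate $\theta_1$. Its examples have margin at least $1/\sqrt8>1/3$.

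We check that both examples of a move cause updates. Before the move, $0\le\theta_1\le8\sigma$. Each earlier move on coordinate $j$ changed $\theta_j$ by at most its own value of $\beta$, so
$$|\theta_j|\le\beta\sum_{i\ge1}2^{-i/2}\le\tfrac52\beta .$$
Therefore $|w^\top z_\pm|\le8+5=13$, and the first example has $\mu\le13$. Let $\kappa_-$ be the value of $\kappa$ for the second example. By (1) and the Cauchy–Schwarz inequality, that example has
$$\mu\le\frac{13+14\sqrt{\kappa_-}}{\kappa_-}\le27<b .$$

Each coordinate receives $\lfloor\log_2(b/4)\rfloor+1\ge4$ moves. At the end of the phase,
$$\sigma\ge\max\{1,\tfrac14(d-1)\log_2(b/4)\},\qquad \theta_1\le8\sigma,\qquad \lambda_2\le\tfrac12,\qquad |\theta_2|\le4\sqrt{\lambda_2}.$$

**Phase 2.** Use the examples $\gamma e_1\pm\frac12\sqrt{\lambda_2}\,e_2$. They lie in the unit ball and leave $S$ fixed. With $p=\gamma\theta_1/\sigma$ and $H=\theta_2/\sqrt{\lambda_2}$, they have $\mu=p\pm H/2$. An update adds $\gamma^2/\sigma$ to $p$ and $\pm1/2$ to $H$. While $p\le b/2$, proceed as follows.

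- If $|H|\ge2p$, choose the sign opposite to that of $H$. This is a mistake, and $|H|$ becomes $\big||H|-1/2\big|$.
- Otherwise choose a sign that increases $|H|$ by $1/2$. Then $\mu<2p\le b$, so an update occurs.

Initially $p\le8/3$, so the phase lasts $N_2\ge b\sigma/(3\gamma^2)\ge3b$ rounds. Throughout, $|H|\le b+1/2$. Hence rounds of the second kind outnumber those of the first kind by at most $2b+1$. The number of mistakes is at least $(N_2-2b-1)/2\ge N_2/8$, which gives the stated bound. The matching upper bound is (4). ∎

*Proof of Theorem 4(a).* Let $u$ be the unit separator, let $k=(b+1)/\gamma_b$, and define
$$Q=(\theta-kSu)^\top S^{-1}(\theta-kSu)=\Phi-2k\,u^\top\theta+k^2u^\top Su\ \ge0 .$$
Initially $Q=k^2/b$. For an update round put $a=u^\top z\in[\gamma,1]$ and $s=ka$. By (2), $Q$ increases by at most $1+2b+k^2$.

If $\kappa\le1+1/b$, the function $2\mu-(\kappa-1)\mu^2$ is increasing for $\mu\le b$. In that case $Q$ increases by at most
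$$
\begin{aligned}
F(a,\kappa)&=1+2b-(\kappa-1)b^2-2s+cs^2\\
&=-\frac{(b+1-\kappa b)^2}{\kappa}+(s-b-1)\big(c(s+b+1)-2\big).
\end{aligned} \tag{8}
$$

**Most updates decrease $Q$.** Let $\bar\kappa(a)=\max(1,b(1-a^2))$, so that $\bar\kappa(\gamma_b)=1+1/b$. The function $a(1-1/\bar\kappa(a))$ is nonincreasing on $[\gamma_b,1]$. Indeed, where it is positive its derivative is
$$1-\frac{1+a^2}{b(1-a^2)^2},$$
and for $b\ge2$ we have $1+a^2\ge5/4$ and $b(1-a^2)^2\le(b+1)^2/b^3\le9/8$. The value of the function at $\gamma_b$ is $1/k$.

Consequently, on the compact set $\{\gamma\le a\le1,\ 1\le\kappa\le\bar\kappa(a)\}$ we have $cs\le1$, $s>b+1$ and $\kappa<1+1/b$. By (8), $F<0$ on this set. By uniform continuity there are $\delta,\eta>0$, depending only on $b$ and $\gamma$, such that $\bar\kappa(\gamma)+\eta\le1+1/b$, and $F\le-\delta$ whenever $\kappa\le\bar\kappa(a)+\eta$. Call the other updates *exceptional*.

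**Exceptional updates are rare.** Let $q=u^\top S^{-1}u$ and $G=S^{-1}-S^{-1}uu^\top S^{-1}/q$. Since $Gu=0$ and $G\preceq bI$,
$$z^\top Gz\le b\|z-au\|^2\le\bar\kappa(a).$$
On an exceptional update, $\kappa=z^\top S^{-1}z$, so $(u^\top S^{-1}z)^2\ge\eta q$. Also $1+\eta\le\kappa\le b$, so $c/\kappa\ge\eta/b^2$. By (6), $q'\le(1-\eta^2/b^2)q$.

The quantity $q$ starts at $b$ and never increases. After $N$ updates it is at least $1/(u^\top Su)\ge1/(1/b+N)$. So at most $(b/\eta)^2\ln(1+bN)$ of these updates are exceptional. Summing the changes of $Q$ gives
$$0\le\frac{k^2}{b}-\delta N+(1+2b+k^2+\delta)\,\frac{b^2}{\eta^2}\ln(1+bN).$$
This bounds $N$ in terms of $b$ and $\gamma$. ∎

*Proof of Theorem 4(b).* Since $\gamma<\gamma_b$, we can choose $1+1/b<\kappa_1<\kappa_2\le b(1-\gamma^2)$. Set $c_i=1-1/\kappa_i$, $s_i=1/c_i$ and $D=s_1-s_2$. Then $1<s_2<s_1<b+1$. Fix a unit vector $u$ and track
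$$s=\gamma\,u^\top w,\qquad q=u^\top S^{-1}u .$$
The first example is $u$. After it, $s=\gamma$ and $q=1$, and $q$ never increases.

**Fresh examples.** A fresh example of type $i$ is $z=\gamma u+\beta e$. Here $e$ is a new unit vector orthogonal to everything used so far, and $\beta>0$ is given by $b\beta^2=\kappa_i-\gamma^2q$. Then $\beta\ge1/b$, $\|z\|\le1$, $\kappa=\kappa_i$ and $\mu=s/\kappa_i$. If $s\le b+1$, the example causes an update. By (1) and (6),
$$s_i-s'=(1-g)(s_i-s),\qquad q'=(1-g)q,\qquad\text{where } g=\gamma^2qc_i/\kappa_i<q. \tag{9}$$
Repeating type 1 makes $q\to0$. Since $s_1-s$ stays proportional to $q$, it also makes $s$ increase to $s_1$. We can therefore reach $s\in[s_2,s_1]$ with $q$ as small as we wish.

**A block.** Suppose $s\in[s_2,s_1]$, and choose $i$ with $|s_i-s|\ge D/2$. Present $n$ fresh examples of type $i$, with directions $f_1,\dots,f_n$ and coefficients $\beta_1,\dots,\beta_n$. If $nq\le1/4$, then by (9) $s$ moves toward $s_i$ by at most $D/4$. Afterwards $|s_i-s|\ge D/4$, so
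$$|1-c_is|\ge\frac{D}{4(b+1)}. \tag{10}$$

Each $f_j$ has occurred in exactly one example. Hence $\theta^\top f_j=\beta_j$ and $Sf_j=(1/b+c_i\beta_j^2)f_j+c_i\beta_j\gamma u$. Taking inner products of the last identity with $w$ and with $S^{-1}u$ gives
$$w^\top f_j=\frac{\beta_j(1-c_is)}{1/b+c_i\beta_j^2},\qquad u^\top S^{-1}f_j=-\frac{c_i\gamma q}{1-c_is}\;w^\top f_j. \tag{11}$$
The denominator $1/b+c_i\beta_j^2$ is at most $1$. So the vector $\omega=\sum_j(w^\top f_j)f_j$ satisfies $\|\omega\|\ge\sqrt n\,D/(4b(b+1))$. Fix $n$, depending only on $b$ and $\gamma$, so that this is at least $4(b+1)\sqrt b$.

End the block with the example
$$z=\gamma u-\frac{2s}{\|\omega\|^2}\,\omega .$$
Its second term has norm at most $1/(2\sqrt b)$, so $\|z\|\le1$. If $q\le1/4$, then $\sqrt{z^\top S^{-1}z}\le\sqrt q+1/2\le1$, and the matrix does not change. The score is $\mu=s-2s<0$, so this round is a mistake. By (1) and (11),
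$$s'-s=\gamma\,u^\top S^{-1}z=\gamma^2q\,\frac{1+c_is}{1-c_is}.$$
This has the sign of $s_i-s$. By (10), its size is at most $4(b+1)(b+2)q/D$, which is at most $D/4$ for small $q$. Hence $s$ is again in $[s_2,s_1]$.

All the conditions on $q$ depend only on $b$ and $\gamma$, and remain true once they hold. So after a finite prefix the block can be repeated forever. Each repetition takes $n+1$ rounds, uses $n$ new dimensions, and produces a mistake. This proves the claim in Hilbert space and shows that $M(d,b,\gamma)=\Omega(d)$. The bound $O(d)$ is (4). ∎

*Proof of Corollary 2.* For $b\ge3$ we have $\gamma_b^2\ge5/9$. Apply Theorem 4(b) with $1/\sqrt2<\gamma<\gamma_b$. Any two examples satisfy $z^\top z'\ge2\gamma^2-1>0$. After their first mistake, the Perceptron and conservative NAROW have weight vectors that are positive multiples of that example. They never err again. ∎

*Proof of Theorem 5.* On a mistake, $\mu+\theta^\top z\le0$. By (2), the sum $\Phi+\|\theta\|^2$ then increases by at most $2+2(\mu+\theta^\top z)\le2$. Therefore
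$$M-L\le u^\top\theta\le\sqrt{2M\min\{\|u\|^2,\ u^\top Su\}}.$$
The proof of (3) applies to any sequence of matrix updates, which gives the first claim. The second follows from $\gamma M\le\|\theta\|\le\sqrt{2M}$. ∎

*Proof of Theorem 6.* Let $K=\lfloor\log_{16}b\rfloor$. Take a unit vector $e_0$ and $\lfloor(d-1)/2\rfloor$ mutually orthogonal planes in $e_0^\perp$. Every label is chosen opposite to the prediction, so $M=T$.

For each plane, set $p_0=0$ and play blocks $k=0,\dots,K-1$ of $T/n$ rounds each. In block $k$, present
$$x_t=4^{k-K}\big(\xi_t-(\xi_t^\top p_k)e_0\big),$$
where $\xi_t$ is a unit vector in the plane, orthogonal to the sum of $y_\tau\xi_\tau$ over the earlier rounds of the block. At the end of the block this sum equals $\sqrt{T/n}\,v_k$ for a unit vector $v_k$. Set $p_{k+1}=p_k+4^{-k}v_k/2$. Then $\|p_k\|\le2/3$ for all $k$, so $\|x_t\|\le1$.

Let $u=4^K(e_0+\sum p_K)$, where the sum is over the planes. Then $\|u\|^2\le16^Kd\le bd$. In block $k$,
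$$u^\top x_t=4^k\,\xi_t^\top(p_K-p_k),\qquad \big\|4^k(p_K-p_k)-v_k/2\big\|\le1/6 .$$
So $|u^\top x_t|\le2/3$, and hence $\ell_t(u)=1-y_tu^\top x_t$. The sum of $y_tu^\top x_t$ over each block is at least $\frac13\sqrt{T/n}$. Summing over the $n$ blocks gives $\sum_t\ell_t(u)\le T-\frac13\sqrt{nT}$. ∎

## Footnotes

¹ The margin terms enter (2) with the sign they have in Section 4.2 of [10]. The opposite sign in the displays of Section 5 of [10] appears to be a misprint.
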